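# RECONSTRUCTION WITHOUT SPURIOUS CORRELATIONS: ENTROPY, OBSERVED INFORMATION, AND EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an integral performance index *consistent* if, on every rectangular box in every orientation, the normalized product of two orthogonal projections is an optimal reconstruction from those projections. In dimension $n\ge2$ we determine all consistent indices whose locally Lipschitz integrand is of order at most two, or convex of order three, or convex and real analytic of any finite order. Up to terms fixed by the projections, they are the sums of a nonnegative multiple of $\int u\log u$ and of $\int u\operatorname{tr}\varphi(-\nabla^2\log u)$, with $\varphi$ convex and nondecreasing. Fisher information corresponds to $\varphi(t)=t$. Without analyticity the list is incomplete in order four. In every order, however, a consistent convex $\mathcal C^1$ integrand either reduces to entropy or dominates a positive multiple of the Fisher integrand, again up to terms fixed by the projections. For periodic signals, each index of the list with nonconstant $\varphi$ has an eigenvalue optimization problem as its dual.

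**Key words.** inverse problems, maximum entropy, Fisher information, system independence, spectral functions, eigenvalue optimization

**AMS subject classifications.** Primary, 94A17; Secondary, 49N45, 90C25

## 1. Introduction

Suppose that a positive function $u$ on a domain $\Omega\subset\mathbb R^n$ is known only through inexact measurements

$$|Au-b|\le\epsilon,\qquad \int_\Omega u\,dx=1,\qquad Au=\Big(\int_\Omega a_iu\,dx\Big)_{i=1}^m. \tag{1.1}$$

One of the many functions satisfying (1.1) is then selected by minimizing a performance index

$$\mathcal I_\Omega(u)=\int_\Omega h\big(x,u,\nabla u,\dots,\nabla^ku\big)\,dx. \tag{1.2}$$

Building on [2], Noll [12] studied the Fisher information $\int|\nabla u|^2/u$. He showed that the dual program is an optimization problem for the smallest eigenvalue of a Schrödinger operator, and he compared the resulting filter numerically with several others. He also pointed out that the choice of an index needs a theoretical justification, and that the indices in use tend to be convex.

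For indices without derivatives such a justification is classical: simple consistency requirements lead to the Boltzmann–Shannon entropy [4, 8, 14]. Entropy, however, is unchanged when the pixels are permuted, so it cannot express smoothness. We ask what becomes of this theory when derivatives are admitted. Only one of the classical requirements will be kept.

*Example 1.1* (two projections). Let the data for an image on the unit square be its two projections $f(s)$ and $g(y)$, both of mass one. These data say nothing about a dependence between $s$ and $y$. Entropy and Fisher information both return the product $f(s)g(y)$. The Dirichlet integral returns $f(s)+g(y)-1$ whenever this function is positive, and so introduces a correlation of its own. We call an index *consistent* if the product is always an optimal reconstruction, whatever the size, position and orientation of the rectangle. This is the system independence of Shore and Johnson [14], required for Cartesian coordinates only. □

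*Example 1.2* (observed information). The observed information matrix of a density $u$ is

$$J=J(u)=-\nabla^2\log u=\frac{\nabla u\,\nabla u^t}{u^2}-\frac{\nabla^2u}{u}.$$

Up to a boundary term, $\int u\operatorname{tr}J$ is the Fisher information. More generally, let $\varphi:\mathbb R\to\mathbb R$ be convex and nondecreasing, and let $\operatorname{tr}\varphi(J)$ be the sum of the values of $\varphi$ at the eigenvalues of $J$. We shall see that

$$\alpha\int_\Omega u\log u\,dx+\int_\Omega u\operatorname{tr}\varphi\big(J(u)\big)\,dx,\qquad\alpha\ge0, \tag{1.3}$$

is convex and consistent. Thus entropy and Fisher information belong to an infinite-dimensional family of consistent indices. □

Our main result is the converse. Let $n\ge2$ and let $h$ be locally Lipschitz. Apart from explicit affine terms which are fixed by the projections, *every consistent index has the form* (1.3), provided that $k\le2$ (Theorem 3.5), or that $h$ is convex and either $k=3$ or $h$ is real analytic (Theorem 4.2). No invariance under translations, rotations or changes of intensity is assumed. For $k\le2$ even convexity is a conclusion.

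Some restriction is necessary, since Example 4.5 gives a consistent convex integrand of order four outside the list. We do not classify such integrands, but two further results hold in every order without analyticity. Among convex $\mathcal C^1$ integrands, Fisher information is the weakest consistent way of imposing smoothness (Theorem 4.3). The nonnegative, strictly convex, consistent indices which do not depend on $x$ and scale with a nonzero power of the unit of length form an explicit family, whose only differentiable members are the multiples of Fisher information (Theorem 4.4). Finally, for periodic signals the eigenvalue approach of [12] extends to all indices (1.3) with $\varphi$ nonconstant (Theorem 5.1).

The closest earlier work is by Ván [15]. He assumed the integrand to be isotropic and pointwise additive on products, obtained entropy and Fisher information in the first-order case, and also considered second-order terms. A related first-order argument is in [5]. Additivity does not say that the product is optimal, and it is optimality which makes $\varphi$ convex and monotone. The consistency of Fisher information is Carlen's superadditivity inequality [3]. Bounds for the observed information of a marginal appear in [1], and convex homogeneous integrands of higher order appear in the theory of scoring rules [13]. Spectral functions of $\nabla^2u$, rather than of $\nabla^2\log u$, are used as regularizers in [9]. To our knowledge, the consistency of the family (1.3) and its characterization are new.

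Section 2 proves that (1.3) is consistent. Section 3 proves the converse up to order two, section 4 treats higher orders, and section 5 gives the dual formulation.

## 2. Consistent indices

Throughout, $n\ge2$, and a *signal* is a positive $\mathcal C^\infty$ function. Its $k$-jet at a point is $z=(u,\nabla u,\dots,\nabla^ku)$. The jets with $u>0$ form an open half-space $\mathcal J^k$. An *integrand* is a locally Lipschitz function $h:\mathbb R^n\times\mathcal J^k\to\mathbb R$, and $h[u](x)$ denotes its value at $x$ and the jet of $u$ at $x$. Convexity and analyticity of $h$ always refer to the variable $z$. Integrands of order less than two are regarded as having order two.

A *box* is a product of compact intervals in some orthonormal coordinate system. Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ in these coordinates, and $\Omega=E\times B$ accordingly. For a signal $u$ defined near $\Omega$ put

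$$f(s)=\int_Bu(s,y)\,dy,\qquad g(y)=\int_Eu(s,y)\,ds,\qquad u^\otimes(s,y)=\frac{f(s)g(y)}{\int_\Omega u}.$$

The signals $u$ and $u^\otimes$ have the same projections $f,g$. We call $h$ *consistent* if

$$\mathcal I_\Omega(u^\otimes)\le\mathcal I_\Omega(u) \tag{2.1}$$

for all orthonormal coordinate systems, all boxes and all signals. If each weight $a_i$ in (1.1) depends on $s$ alone or on $y$ alone, then $u^\otimes$ is feasible along with $u$. In that case (2.1) forces a unique optimal signal to be a product.

An integrand is *neutral* if it has the form

$$N=c(x)+q(x)u+(\kappa x+\ell)\cdot\nabla u+\beta\Delta u, \tag{2.2}$$

where $\kappa,\beta\in\mathbb R$, $\ell\in\mathbb R^n$, and $q$ is a polynomial whose Hessian is a constant multiple of the identity. In any orthonormal coordinates, $N-c$ is the sum of a differential operator in $s$ and one in $y$, applied to $u$. Its integral over a box therefore depends only on $f$ and $g$. Adding a neutral integrand does not affect consistency.

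**Lemma 2.1.** *For $d\le n$ let $K_d$ be a finite, convex, positively homogeneous function of the $k$-jets in $d$ variables, invariant under orthogonal changes of coordinates. For a jet $z$ in the variables $(s,y)$, let $z'$ and $z''$ be the jets of its restrictions to the $s$-direction and to the $y$-directions. Suppose that*

$$K_n(z)\ge K_1(z')+K_{n-1}(z''), \tag{2.3}$$

*with equality when $z$ is the jet of a product. Then $K_n$ is consistent.*

*Proof.* Integrate (2.3). Apply Jensen's inequality in $y$ to the first term on the right and in $s$ to the second. This gives

$$\int_\Omega K_n[u]\ge\int_EK_1[f]+\int_BK_{n-1}[g].$$

For $u^\otimes$, both steps are equalities by homogeneity, and the right-hand side is unchanged. □

For a proper lower semicontinuous convex function $\varphi$ on $\mathbb R$, the function $\operatorname{tr}\varphi$ is convex on the symmetric matrices and has conjugate $\operatorname{tr}\varphi^*$; see [10]. Let $\varphi$ be finite and nondecreasing, and let $D\subset[0,\infty)$ be the relative interior of $\operatorname{dom}\varphi^*$. Then

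$$u\operatorname{tr}\varphi(J)=\sup_M\Big\{\frac{M\nabla u\cdot\nabla u}{u}-\operatorname{tr}(M\nabla^2u)-u\operatorname{tr}\varphi^*(M)\Big\}, \tag{2.4}$$

where $M$ runs over the symmetric matrices with spectrum in $D$.

**Proposition 2.2.** *Let $\alpha\ge0$, let $\varphi:\mathbb R\to\mathbb R$ be convex and nondecreasing, and let $N$ be neutral. Then*

$$h=\alpha u\log u+u\operatorname{tr}\varphi(J)+N \tag{2.5}$$

*is convex and consistent.*

*Proof.* The entropy is consistent because

$$\int u\log u-\int u^\otimes\log u^\otimes=\int u\log(u/u^\otimes)\ge0,$$

with equality only for $u=u^\otimes$.

Put $K_d=u\operatorname{tr}\varphi(J)$ in dimension $d$. This function is positively homogeneous. It is convex by (2.4), since every $M$ is positive semidefinite. The block diagonal part of $J$ is the average of $J$ and $RJR$, where $R(s,y)=(-s,y)$. Convexity of $\operatorname{tr}\varphi$ therefore gives (2.3). For a product, $J$ is already block diagonal, so equality holds and Lemma 2.1 applies. □

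*Remark.* The same proof works for every orthogonal splitting $\mathbb R^n=\mathbb R^p\times\mathbb R^{n-p}$ and every bounded product domain.

## 3. Exploiting consistency

In this section $h$ is a consistent integrand of any order. It need not be convex. We begin by letting the box degenerate.

**Lemma 3.1.** *Let $u$ be a signal, and fix $s_0$, $y_0$ and a compact interval $E$. Put*

$$\tilde u(s,y)=u(s,y_0)\frac{\int_Eu(s',y)\,ds'}{\int_Eu(s',y_0)\,ds'},\qquad u^\times(s,y)=\frac{u(s,y_0)\,u(s_0,y)}{u(s_0,y_0)}.$$

*Then*

$$\int_Eh[u](s,y_0)\,ds\ge\int_Eh[\tilde u](s,y_0)\,ds, \tag{3.1}$$

$$h[u](s_0,y_0)\ge h[u^\times](s_0,y_0). \tag{3.2}$$

*Proof.* Divide (2.1) by the volume of $B$ and shrink $B$ to $y_0$. Then $u^\otimes\to\tilde u$ in $\mathcal C^k$, and (3.1) follows. Shrinking $E$ to $s_0$ in the same way gives (3.2). □

Inequality (3.2) says that $h$ does not increase when all derivatives of $\log u$ which mix $s$ with $y$ are replaced by zero. The next lemma turns (3.1) into identities.

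**Lemma 3.2.** *Let $f>0$ be continuous on $\mathbb R$ and let $\Phi$ be continuous on $\mathbb R^2$. For a compact interval $E$ let $\bar s=\int_Esf/\int_Ef$. Suppose that for every $E$,*

$$\int_Ef(s)\big[\Phi(s,t+\delta(s-\bar s))-\Phi(s,t)\big]\,ds\ge-o(|\delta|)\qquad(\delta\to0),$$

*locally uniformly in $t$. Then $\Phi(s,t')-\Phi(s,t)$ is independent of $s$.*

*Proof.* The hypothesis survives mollification in $t$, so we may assume that $\partial_t\Phi$ exists and is continuous. Fix $t$ and put $\psi=\partial_t\Phi(\cdot,t)$. Since $\delta$ can have either sign, $\int_Ef\psi\,(s-\bar s)\,ds=0$ for every $E$.

Take $E=[s_0,r]$, and let $\bar\psi(r)=\int_Ef\psi/\int_Ef$. Differentiation in $r$ gives

$$f(r)\big(\psi(r)-\bar\psi(r)\big)(r-\bar s)=0.$$

Hence $\psi(r)=\bar\psi(r)$ for $r>s_0$. Then $\bar\psi'=f(\psi-\bar\psi)/\int_Ef=0$, so $\psi$ is constant. □

By a *Gaussian* we mean the exponential of a polynomial of degree at most two, with no sign condition. Let $u$ be the Gaussian with $\log u=w$, $\nabla\log u=\xi$ and $\nabla^2\log u=S$ at the point $x$. Define the locally Lipschitz function

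$$G(x,w,\xi,S)=e^{-w}h[u](x).$$

**Proposition 3.3.** *The function $G$ depends on $S$ only through its unordered eigenvalues. Moreover,*

$$G(x,w,\xi,S)=\beta(S)|\xi|^2+\big(\kappa(S)x+\ell(S)\big)\cdot\xi+G(x,w,0,S). \tag{3.3}$$

*Proof.* a) We use slowly rotating projections, a device going back to von Neumann [11]. Fix $x,w,\xi$ and write $G(S)$. Let $R_t$ be the rotation by the angle $t$ in the plane of two orthonormal eigenvectors $e,e'$ of $S$, and put $S_t=R_tSR_t^{-1}$.

In the rotated eigenbasis belonging to $S_t$, the matrix $S_{t'}$ has only one pair of off-diagonal entries, and its diagonal differs from that of $S_t$ by $\mathcal O(|t-t'|^2)$. Applying (3.2) with $R_te$ as the $s$-direction gives

$$G(S_t)\le G(S_{t'})+C|t-t'|^2.$$

As $t$ and $t'$ may be interchanged, $G(S_t)$ is constant.

Every rotation is a product $Q_1\cdots Q_j$ of rotations in coordinate planes. If $\Sigma$ is diagonal, its successive conjugates by $Q_1,\ Q_1Q_2,\dots$ differ by rotations in planes of eigenvectors. Hence $G(Q\Sigma Q^{-1})=G(\Sigma)$ for every rotation $Q$. This proves the first statement.

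b) Choose any orthonormal coordinates and any line in the first direction. Let $y_2,\dots,y_n$ be the remaining coordinates, measured from this line. Let $S=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ne\sigma_2$, and consider

$$u=\exp\Big(W(s)+\sum_{i\ge2}\big(\xi_iy_i+\tfrac12\sigma_iy_i^2\big)\Big),\qquad f=e^W, \tag{3.4}$$

where $W''=\sigma_1$. Apply (3.1) to the Gaussian $u_\delta=u\exp(\delta(s-\bar s)y_2)$.

On the line, $u_\delta=f$, and $\xi_2$ is replaced by $\xi_2+\delta(s-\bar s)$. The Hessian of the logarithm acquires the off-diagonal entry $\delta$. Since $\sigma_1\ne\sigma_2$, its eigenvalues move by only $\mathcal O(\delta^2)$. On the other side of (3.1), the choice of $\bar s$ gives

$$\frac{\tilde u_\delta}{u}=\frac{\int_Ef(s)e^{\delta(s-\bar s)y_2}\,ds}{\int_Ef}=1+\mathcal O(\delta^2)\quad\text{locally in }\mathcal C^k.$$

Lemma 3.2 therefore applies, with $t=\xi_2$ and with $\Phi$ the value of $G$ along the line. It shows that each difference

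$$F(x,w,\xi)=G(x,w,\xi+\tau e_2,S)-G(x,w,\xi,S)$$

is constant along the integral curves of

$$X_\sigma=\partial_{x_1}+\xi_1\partial_w+\sigma\partial_{\xi_1}$$

for $\sigma=\sigma_1$. By part a), interchanging $\sigma_1$ and $\sigma_2$ does not change $F$. So $X_{\sigma_1}F=X_{\sigma_2}F=0$ as distributions. Subtracting gives $\partial_{\xi_1}F=0$. The commutator $[\partial_{\xi_1},X_\sigma]=\partial_w$ then gives $\partial_wF=0$, and consequently $\partial_{x_1}F=0$.

c) By part a), these conclusions hold for the same function $G(\cdot,S)$ in every orthonormal coordinate system. For $P=\nabla_\xi G$ we obtain

$$\partial_wP=0,\qquad\theta\cdot(\nabla_\xi P)\theta'=\theta\cdot(\nabla_xP)\theta'=0\quad\text{whenever }\theta\perp\theta'.$$

By continuity these distributional identities also hold when $S$ is a multiple of the identity. They say that $\nabla_\xi P$ and $\nabla_xP$ are scalar matrices. In particular, $P_j$ depends only on $(x_j,\xi_j)$. The scalar $\partial_{\xi_1}P_1=\partial_{\xi_2}P_2$ is thus constant, and so is $\partial_{x_1}P_1=\partial_{x_2}P_2$. Hence $P=2\beta\xi+\kappa x+\ell$, which is (3.3). □

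**Proposition 3.4.** *Suppose that $k=2$ or that $h$ is of class $\mathcal C^1$. Then (2.5) holds at all Gaussian jets, for some $\alpha\in\mathbb R$, some locally Lipschitz $\varphi$ and some neutral $N$.*

*Proof.* a) Let $u_t$ be the signal (3.4), now with an arbitrary smooth $W$ and with $\sigma_2=t$. Put $\Phi(s,t)=h[u_t](s,0)/f(s)$. Apply (3.1) to

$$u_t\exp\big(\tfrac12\delta(s-\bar s)y_2^2\big).$$

At $(s,0)$, the derivatives of its logarithm are those of $\log u_{t'}$ with $t'=t+\delta(s-\bar s)$, except that the mixed derivative $\partial_s\partial_2^2$ equals $\delta$.

If $k=2$, this entry is invisible to $h$. If $h$ is $\mathcal C^1$, the entry changes $h$ by $o(|\delta|)$, locally uniformly, because by (3.2) the value zero minimizes $h$ with respect to it. As before, the right-hand side of (3.1) is $\int_Ef\,\Phi(\cdot,t)+\mathcal O(\delta^2)$. So Lemma 3.2 applies.

We may choose $W$ to agree with prescribed quadratic polynomials near two distinct points. It follows that the change of $G$ caused by moving $\sigma_2$ from $t$ to $t'$ is independent of $x_1,w,\xi_1,\sigma_1$. The indices $1,2$ may be replaced by any two distinct indices, and $G$ is symmetric in the eigenvalues. Hence this change depends on $t,t'$ alone, and

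$$G(x,w,\xi,S)=G(x,w,\xi,0)+\operatorname{tr}\chi(S)$$

for a locally Lipschitz function $\chi$.

Now use (3.3) at $S=0$ together with $u|\xi|^2=\Delta u+u\operatorname{tr}J$. Put $\varphi(t)=\chi(-t)+\beta(0)t$. After subtracting a neutral integrand we have, at all Gaussian jets,

$$h=u\operatorname{tr}\varphi(J)+C(x,\log u).$$

b) It remains to find $C$. Let $u=e^W$ be a Gaussian on $\mathbb R^n$ with diagonal Hessian $\nabla^2W$ and $\sigma_1\ne\sigma_2$. On a box $\Omega$ let

$$\psi=(x_1-\bar x_1)(x_2-\bar x_2),$$

where the bars denote means with weight $u$. For small $\delta$, the signal $u_\delta=u(1+\delta\psi)$ has the same mass as $u$, and $u_\delta^\otimes=u$. Its jets are within $\mathcal O(\delta^2)$ of those of the Gaussian $e^{W+\delta\psi}$, for which the eigenvalues of $J$ have again moved by $\mathcal O(\delta^2)$. Thus (2.1) gives

$$\int_\Omega\big[C(x,W+\delta\psi)-C(x,W)\big]\,dx\ge-\mathcal O(\delta^2).$$

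This holds locally uniformly when $\Omega$ and $W$ are translated and constants are added to $W$. It is therefore inherited by mollifications of $C$, and we assume first that $C$ is smooth. With $H=e^{-w}\partial_wC$ and $F(x)=H(x,W(x))$, we get $\int_\Omega F\psi u\,dx=0$.

Functions independent of $x_1$, or of $x_2$, are orthogonal to $\psi u$. Modulo such functions, $F$ equals $\psi\,(\partial_1\partial_2F(x_0)+o(1))$ as $\Omega$ shrinks to $x_0$. Hence $\partial_1\partial_2F=0$, that is,

$$H_{x_1x_2}+\xi_2H_{x_1w}+\xi_1H_{x_2w}+\xi_1\xi_2H_{ww}=0.$$

This holds for all $x,w,\xi$ and in all orthonormal coordinates. So $H_w$ is a constant $\alpha$. The matrix $\nabla_x^2H$ is scalar, and it is constant by the argument in part c) of the previous proof. Integration gives

$$C(x,w)=\alpha we^w+q(x)e^w+c(x),$$

with $q$ as in (2.2). The corresponding differences $C(x,w)-C(x,0)$ form a finite-dimensional space, so the formula persists when the mollification is removed. □

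**Theorem 3.5.** *Let $n\ge2$. A locally Lipschitz integrand of order at most two is consistent if and only if*

$$h=\alpha u\log u+u\operatorname{tr}\varphi(-\nabla^2\log u)+N,$$

*where $\alpha\ge0$, $\varphi:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $N$ is neutral. In particular, it is then convex.*

*Proof.* Sufficiency is Proposition 2.2. For necessity, note that every $2$-jet is Gaussian. Proposition 3.4 thus gives the formula, and we may take $N=0$.

Let $\rho,\tau$ be smooth functions. Apply (3.1), with $E=[0,L]$ and $y_0=0$, to

$$u=\exp\big(\rho(s/L)y_2-\tfrac12\tau(s/L)y_2^2\big).$$

On the line, $u=\tilde u=1$, and the only nonzero entries of $J(u)$ are $J_{22}=\tau$ and $J_{12}=J_{21}=-\rho'/L$. Dividing by $L$ and letting $L\to\infty$ yields

$$\int_0^1\varphi(\tau)\ \ge\ \varphi\Big(\int_0^1\tau-\int_0^1\rho^2+\Big(\int_0^1\rho\Big)^2\Big).$$

Taking $\rho=0$ shows that $\varphi$ is convex. Taking $\tau$ constant shows that it is nondecreasing.

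Finally, take a signal $u\ne u^\otimes$ on $\Omega$ and apply (2.1) to $u(\cdot/L)$ on $L\Omega$. Divide by $L^n$ and let $L\to\infty$. The matrices $J$ tend to zero, and what remains is $\alpha\int u\log(u/u^\otimes)\ge0$. Hence $\alpha\ge0$. □

*Remarks.* 1) For the integrands $h(x,u,\nabla u)$ considered in [12], the function $\chi$ above vanishes. The list reduces to $\alpha u\log u+\beta|\nabla u|^2/u$ with $\alpha,\beta\ge0$, plus neutral terms of first order.

2) Burg's entropy, the Dirichlet integral, $\int|\Delta u|^2$ and the total variation are not in the list, and so are not consistent.

## 4. Indices of higher order

Convexity allows us to pass from Gaussian jets to all jets. We need three facts.

**Lemma 4.1.**

1. *Let $h$ be a finite convex function on $\mathcal J^k$. Suppose that $z_R/R\to T$ and $h(z_R)\le o(R)$ as $R\to\infty$. Then $h(z+tT)\le h(z)$ for all $z\in\mathcal J^k$ and $t\ge0$.*
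2. *Every element of $\mathcal J^k$, in any dimension, is a finite sum of Gaussian jets.*
3. *Let $h$ be consistent and differentiable in $z$. Use the derivatives of $\log u$ as coordinates on $\mathcal J^k$. At a Gaussian jet for which $J$ is a multiple of the identity, the partial derivatives of $h$ with respect to $\nabla^l\log u$ vanish for $3\le l\le k$.*

*Proof.* a) Apply convexity to $(1-t/R)z+(t/R)z_R$ and let $R\to\infty$.

b) Suppose that some $z\in\mathcal J^k$ lies outside the convex cone generated by the Gaussian jets at $0$. Separation gives a nonzero polynomial $p$ such that the functional $u\mapsto p(\partial)u(0)$ is nonnegative on all Gaussians and nonpositive at $z$. Such a $p$ has degree $l\ge1$. Choose $\theta$ with $p_l(\theta)\ne0$, where $p_l$ is the leading part. For

$$g=\exp\big(R\tau\,\theta\cdot x-\tfrac12R^2(\theta\cdot x)^2\big)$$

we have $p(\partial)g(0)=R^lp_l(\theta)He_l(\tau)+\mathcal O(R^{l-1})$, where $He_l$ is the Hermite polynomial. Since $He_l$ takes both signs, this is a contradiction.

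c) Place the origin at the point in question. Let $p(\eta)$ be the derivative of $h$ when $\log u$ is perturbed in the direction $(\eta\cdot x)^l$. This is a form of degree $l$ in $\eta$.

Let $\theta,\theta'$ be orthonormal. The Gaussian is a product in every orthonormal coordinate system. By (3.2), the derivative of $h$ therefore vanishes in each direction $(\theta\cdot x)^i(\theta'\cdot x)^{l-i}$ with $0<i<l$. Hence

$$p(s\theta+t\theta')=s^lp(\theta)+t^lp(\theta').$$

Differentiating at $t=0$ shows that $p$ equals a constant $c$ on the unit sphere. Taking $s=t=1$ gives $2^{l/2}c=2c$, so $c=0$. The powers $(\eta\cdot x)^l$ span the forms of degree $l$, and the claim follows. □

**Theorem 4.2.** *Let $n\ge2$, and let $h$ be a locally Lipschitz integrand which is convex in $z$. Suppose that $k=3$, or that $k$ is arbitrary and $h$ is real analytic in $z$. Then $h$ is consistent if and only if it has the form stated in Theorem 3.5.*

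*Proof.* Let $h$ be consistent, and fix $x$. By Theorem 3.5 it suffices to remove the derivatives of orders $k,k-1,\dots,3$ in turn. Suppose that $h$ involves no derivatives of order above $l\ge3$, and regard it as a function on $\mathcal J^l$.

Let $z_R$ be the jet with $u=1$ of an exponential whose logarithmic gradient is $R\theta$. Then

$$R^{-l}z_R\to T_\theta:=(0,\dots,0,\theta^{\otimes l}),$$

while $h(z_R)=\mathcal O(R^2)$ by (3.3). By Lemma 4.1(1), $h$ is nonincreasing in the direction $T_\theta$. If $l$ is odd, then $T_{-\theta}=-T_\theta$, so $h$ is constant in this direction.

If $l$ is even, we are in the analytic case. Let $z_0=(1,0,\dots,0)$. The function $t\mapsto h(z_0+tT_\theta)$ is convex and nonincreasing, and by Lemma 4.1(3) its derivative at $0$ vanishes. It is thus constant for $t\ge0$, and by analyticity for all $t$. Lemma 4.1(1), applied to $z_0-RT_\theta$, shows that $h$ is also nonincreasing in the direction $-T_\theta$.

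In both cases $h$ is constant in every direction $T_\theta$. The tensors $\theta^{\otimes l}$ span the symmetric tensors of order $l$, so $h$ does not depend on $\nabla^lu$. □

Without analyticity we still have the following alternative.

**Theorem 4.3.** *Let $n\ge2$, and let $h$ be a consistent convex integrand of class $\mathcal C^1$ and of any order. Then there are $\alpha\ge0$ and a neutral $N$ such that either $h=\alpha u\log u+N$, or, for some $c>0$,*

$$h\ \ge\ \alpha u\log u+c\,\frac{|\nabla u|^2}{u}+N.$$

*Proof.* Subtract the neutral integrand of Proposition 3.4. Then $h=\alpha u\log u+u\operatorname{tr}\varphi(J)$ at Gaussian jets, and $\varphi$ is $\mathcal C^1$. For $t\in\mathbb R$ put

$$h_t=\alpha u\log u+\varphi'(t)\Big(\frac{|\nabla u|^2}{u}-\Delta u\Big)+n\big(\varphi(t)-t\varphi'(t)\big)u.$$

Fix $x,u,\nabla u$, and consider the affine space of jets with these data. On it, $h$ is convex and $h_t$ is affine. At the Gaussian jet with $J=tI$, the two functions have the same value and the same derivative with respect to $J$. By Lemma 4.1(3), their derivatives with respect to the higher logarithmic derivatives vanish there. Hence $h\ge h_t$, with equality at that jet.

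It follows that $h_t+\varphi'(t)\Delta u$ is the partial minimum of the convex function $h+\varphi'(t)\Delta u$ over the derivatives of order at least two. It is therefore convex in $(u,\nabla u)$, which forces $\alpha\ge0$ and $\varphi'(t)\ge0$. If $\varphi'(t)>0$ for some $t$, the second alternative holds.

Otherwise $\varphi$ is constant, and $h\ge\alpha u\log u+n\varphi(0)u$ with equality at all Gaussian jets. By Lemma 4.1(2), every jet is a convex combination of Gaussian jets with the same value of $u$. Convexity then gives equality everywhere. □

Next we drop differentiability, and ask instead that the index have a physical dimension. Let $\Lambda_s$ multiply the derivatives of order $j$ by $s^j$. If $h\circ\Lambda_s=s^rh$, a change of the unit of length merely multiplies the index by a constant. For $r=0$ the integrand contains no derivatives, and Theorem 3.5 gives entropy. Write $J_\pm$ for the positive and negative parts of $J$.

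**Theorem 4.4.** *Let $n\ge2$. Let $h\ge0$ be a convex integrand of any order, independent of $x$, such that $h\circ\Lambda_s=s^rh$ for some $r\ne0$ and all $s>0$. Then the following are equivalent.*

1. *The integrand is consistent, and on each box $\mathcal I_\Omega$ is strictly convex on the signals of mass one.*
2. *For some $\beta>0$, $c_+\ge0$ and $0\le c_-<\beta$,*

$$h=\beta\frac{|\nabla u|^2}{u}+c_+u\operatorname{tr}J_++c_-u\operatorname{tr}J_-. \tag{4.1}$$

*The integrand (4.1) is differentiable only when $c_+=c_-=0$.*

*Proof.* Assume statement 1. Since $r\ne0$, $h$ vanishes on constant signals. By (3.3) and $h\ge0$, it equals $\beta u|\xi|^2$ on the exponentials $e^{w+\xi\cdot x}$. If $\beta=0$, the nonnegative convex index vanishes on the segment between two exponentials of mass one, contradicting strict convexity. So $\beta>0$, and therefore $r=2$.

Suppose that $h$ involves no derivatives of order above $l\ge3$. Let $z_0=(1,0,\dots,0)$, and let $T$ have only a component of order $l$. Then

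$$h(z_0\pm s^lT)=s^2h(z_0\pm T)=o(s^l).$$

By Lemma 4.1(1), $h$ is constant in the direction $T$. Thus $h$ has order two, and Theorem 3.5 applies.

Normalize $\varphi(0)=0$. The values on exponentials give $h=u\operatorname{tr}\varphi(J)+\beta\Delta u$. Homogeneity gives $\varphi(t)=m_+t_+-m_-t_-$ with $m_+\ge m_-\ge0$. This is (4.1) with $c_+=m_+-\beta$ and $c_-=\beta-m_-$, and $h\ge0$ forces $c_\pm\ge0$. Formula (4.1) can be rewritten as

$$h=(\beta-c_-)\frac{|\nabla u|^2}{u}+(c_++c_-)\,u\operatorname{tr}J_++c_-\Delta u. \tag{4.2}$$

Sums of exponentials have $J_+=0$. If $c_-=\beta$, the index is linear on them, which is excluded. This proves statement 2.

Conversely, (4.2) is consistent by Proposition 2.2. Its first term gives a strictly convex index on the signals of mass one, and the other terms are convex. The last assertion follows by looking at $J=0$. □

*Example 4.5* (order four). For a $4$-jet $z$ at the origin of $\mathbb R^d$ define

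$$K_d(z)=\inf\Big\{\sum_ig_i(0)\operatorname{tr}\big(J(g_i)_+\big)^2:\ z\text{ is the jet of a finite sum of Gaussians }g_i\Big\}.$$

By Lemma 4.1(2), $K_d$ is finite. It is also nonnegative, convex, positively homogeneous and orthogonally invariant.

Restricting a decomposition of $z$ gives decompositions of $z'$ and $z''$. The block inequality used in Proposition 2.2 then yields (2.3). Conversely, suppose that $z$ is the jet of a product with value $u$, and that $g_i'$ and $g_j''$ decompose $z'$ and $z''$. Then the Gaussians $g_i'(s)g_j''(y)/u$ decompose $z$, and their cost is the sum of the two costs. By Lemma 2.1, $K_n$ is consistent.

For a Gaussian $g$ we have

$$\partial_1^4g/g=\xi_1^4-6\xi_1^2J_{11}+3J_{11}^2\ \ge\ -6\big((J_{11})_+\big)^2\ \ge\ -6\operatorname{tr}(J_+)^2.$$

Hence $K_n\ge-\partial_1^4u/6$. Being finite, $K_n$ must depend on the fourth derivatives. So analyticity cannot simply be omitted from Theorem 4.2 when $k\ge4$. □

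## 5. Dual formulation

By (2.4), the second term of (1.3) is an upper envelope of anisotropic Fisher informations plus linear terms. This leads to an eigenvalue problem in which the diffusion matrix is optimized along with the potential. To avoid boundary terms we work on the torus $\Omega=\mathbb R^n/\mathbb Z^n$, the natural domain for power spectra.

Let $\mathcal I$ be the index (1.3) with $\varphi$ nonconstant, so that $D\subset(0,\infty)$, and let $a_i\in\mathcal L^\infty(\Omega)$. Let $Y$ be the convex set of triples $\omega=(\lambda,M,V)$, where $\lambda\in\mathbb R^m$, $M$ is a smooth field of symmetric matrices with spectrum in $D$, and $V$ is continuous. Give $Y$ the topology of $\mathbb R^m\times\mathcal C^2\times\mathcal C^0$. Define

$$L_\omega v=-4\operatorname{div}(M\nabla v)+\Big(\sum_i\lambda_ia_i+V-\sum_{i,j}\partial_i\partial_jM_{ij}-\operatorname{tr}\varphi^*(M)\Big)v,$$

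$$\gamma(\omega)=\lambda\cdot b+\epsilon|\lambda|+\alpha\int_\Omega e^{V/\alpha-1}\,dx.$$

If $\alpha=0$, we take $V=0$ and omit the last integral. The smallest eigenvalue $\mu_{\min}(L_\omega)$ is simple and has a positive eigenfunction.

Let $\mathcal U=\{v^2:\ v\in W^{1,2}(\Omega),\ v\ge0,\ \int v^2=1\}$. For $u=v^2\in\mathcal U$ put, in the sense of quadratic forms,

$$\mathcal L(u;\omega)=\langle v,L_\omega v\rangle-\gamma(\omega).$$

This function is concave and continuous in $\omega$, and convex in $u$. Its sublevel sets in $u$ are compact in $\mathcal L^1$, by ellipticity and Rellich's theorem.

For signals $u$ of mass one we have

$$\mathcal I(u)=\sup_{M,V}\mathcal L(u;0,M,V). \tag{5.1}$$

Indeed, integrating (2.4) by parts and using $Vu-\alpha e^{V/\alpha-1}\le\alpha u\log u$ shows that the right-hand side is at most $\mathcal I(u)$. For the reverse inequality take $V=\alpha(1+\log u)$. Near each point some constant matrix is almost optimal in (2.4). By concavity in $M$, these matrices can be glued with a partition of unity.

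We use (5.1) to define $\mathcal I$ on all of $\mathcal U$. This extension is convex, lower semicontinuous and translation invariant. Its value at $u$ is therefore the limit of its values at the heat regularizations of $u$, so it is the usual relaxation of (1.3). The two programs are

$$\text{(P)}\qquad\text{minimize }\ \mathcal I(u)\quad\text{subject to }\ u\in\mathcal U,\ |Au-b|\le\epsilon,$$

$$\text{(D)}\qquad\text{maximize }\ f(\omega)=\mu_{\min}(L_\omega)-\gamma(\omega)\quad\text{subject to }\ \omega\in Y.$$

Let $Y_1\subset Y_2\subset\cdots$ be finite-dimensional compact convex subsets of $Y$ with dense union.

**Theorem 5.1.** *In this setting, suppose that (P) has a feasible point with finite index. Let $\omega_j$ maximize the concave function $f$ over $Y_j$, and let $v_j$ be the positive normalized eigenfunction belonging to $\mu_{\min}(L_{\omega_j})$. Then the following hold.*

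1. *The programs (P) and (D) have the same value, and $f(\omega_j)$ increases to it.*
2. *The sequence $u_j=v_j^2$ is relatively compact in $\mathcal L^1$, and each of its cluster points solves (P).*

*Proof.* a) We have $f(\omega)=\min_{u\in\mathcal U}\mathcal L(u;\omega)$, and the minimizer is unique. Thus $f$ is concave and upper semicontinuous, and $\omega_j$ exists. Also $\sup_\omega\mathcal L(u;\omega)$ equals $\mathcal I(u)$ if $u$ is feasible, and $+\infty$ otherwise. In particular, $\sup\text{(D)}\le\inf\text{(P)}$.

b) We follow the standard saddle point argument of [6, Chap. VI]. Fix $\omega\in Y_j$. For $0<t<1$ let $u^t$ minimize $\mathcal L(\cdot\,;(1-t)\omega_j+t\omega)$. By concavity,

$$f(\omega_j)\ \ge\ f\big((1-t)\omega_j+t\omega\big)\ \ge\ (1-t)\mathcal L(u^t;\omega_j)+t\,\mathcal L(u^t;\omega).$$

Since $\mathcal L(u^t;\omega_j)\ge f(\omega_j)$, this gives $\mathcal L(u^t;\omega)\le f(\omega_j)$. Since $\mathcal L(u^t;\omega)\ge f(\omega)$, it also gives $\limsup_{t\to0}\mathcal L(u^t;\omega_j)\le f(\omega_j)$. Compactness and uniqueness imply $u^t\to u_j$, and hence

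$$\mathcal L(u_j;\omega)\le f(\omega_j)\qquad\text{for all }\omega\in Y_j. \tag{5.2}$$

c) Taking a fixed $\omega\in Y_1$ in (5.2) shows that the $u_j$ lie in a compact set. Let $\bar u$ be a cluster point. By lower semicontinuity, $\mathcal L(\bar u;\omega)\le\lim f(\omega_j)$ for all $\omega\in\bigcup Y_j$, and by density for all $\omega\in Y$. By part a), $\bar u$ is feasible and

$$\inf\text{(P)}\le\mathcal I(\bar u)\le\lim f(\omega_j)\le\sup\text{(D)}\le\inf\text{(P)}.\qquad\square$$

*Remarks.* 1) For $\alpha=0$ and $\varphi(t)=t$, the only admissible field is $M=I$, and (D) is the periodic form of the dual in [12]. For the indices (4.1), $L_\omega$ is still affine in $(\lambda,M)$, and $M$ ranges between $(\beta-c_-)I$ and $(\beta+c_+)I$.

2) A finite value in (5.1) forces $\sqrt u\in W^{1,2}$. Thus an index (1.3) with nonconstant $\varphi$ does not tolerate jumps across hypersurfaces.

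We close with a property which some of the new indices have and Fisher information lacks. For $n\ge2$ the space $W^{1,2}$ contains unbounded functions. The Fisher-penalized likelihood $-\sum_i\log u(x_i)+\mathcal I(u)$ of Good and Gaskins [7] is therefore unbounded below. A suitable $\varphi$ removes this defect while keeping convexity, consistency and the representation (5.1).

**Proposition 5.2.** *On the torus, let $\varphi(t)=t+t_+^p$ with $p>n/2\ge1$. Then every signal of mass one satisfies*

$$\max\log u\le1+C\,\mathcal I(u)^{1/p},$$

*where $C$ depends only on $n$ and $p$. In particular, the penalized likelihood is bounded below for every finite sample.*

*Proof.* The integrals $\int u\log u$ and $\int u\operatorname{tr}J$ are nonnegative, so $\mathcal I(u)\ge\int u\operatorname{tr}(J_+)^p$. Put $w=\log u$ and $F=\mathbf 1_{\{w>0\}}\operatorname{tr}J_+$. Kato's inequality gives $-\Delta w_+\le F$. Since $u>1$ wherever $F\ne0$, we have $\int F^p\le n^{p-1}\mathcal I(u)$.

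Let $\Gamma\ge0$ be a Green function of the torus. It belongs to $\mathcal L^{p'}$ because $p>n/2$. Then

$$w_+\le\int w_++\Gamma*F\le1+\|\Gamma\|_{p'}\|F\|_p.\qquad\square$$

## REFERENCES

[1] K. Ball, F. Barthe, and A. Naor, *Entropy jumps in the presence of a spectral gap*, Duke Math. J., 119 (2003), pp. 41–63.

[2] J. M. Borwein, A. S. Lewis, and D. Noll, *Maximum entropy reconstruction using derivative information I: Fisher information and convex duality*, Math. Oper. Res., 21 (1996), pp. 442–468.

[3] E. A. Carlen, *Superadditivity of Fisher's information and logarithmic Sobolev inequalities*, J. Funct. Anal., 101 (1991), pp. 194–211.

[4] I. Csiszár, *Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems*, Ann. Statist., 19 (1991), pp. 2032–2066.

[5] V. I. Dimitrov, *On Shannon–Jaynes entropy and Fisher information*, preprint, arXiv:0708.2879, 2007.

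[6] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[7] I. J. Good and R. A. Gaskins, *Nonparametric roughness penalties for probability densities*, Biometrika, 58 (1971), pp. 255–277.

[8] S. F. Gull and J. Skilling, *Maximum entropy method in image processing*, IEE Proc. F, 131 (1984), pp. 646–659.

[9] S. Lefkimmiatis, J. P. Ward, and M. Unser, *Hessian Schatten-norm regularization for linear inverse problems*, IEEE Trans. Image Process., 22 (2013), pp. 1873–1888.

[10] A. S. Lewis, *Convex analysis on the Hermitian matrices*, SIAM J. Optim., 6 (1996), pp. 164–177.

[11] J. von Neumann, *Mathematische Grundlagen der Quantenmechanik*, Springer, Berlin, 1932.

[12] D. Noll, *Reconstruction with noisy data: An approach via eigenvalue optimization*, SIAM J. Optim., 8 (1998), pp. 82–104.

[13] M. Parry, A. P. Dawid, and S. Lauritzen, *Proper local scoring rules*, Ann. Statist., 40 (2012), pp. 561–592.

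[14] J. E. Shore and R. W. Johnson, *Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy*, IEEE Trans. Inform. Theory, 26 (1980), pp. 26–37.

[15] P. Ván, *Unique additive information measures: Boltzmann–Gibbs–Shannon, Fisher and beyond*, Phys. A, 365 (2006), pp. 28–33.
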